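# A Short Proof of the Loss Comparison for the $k$-Sliding-Window Return

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-sliding-window return was recently proposed as a single objective for stationary and non-stationary reinforcement learning. Its main guarantee is that, once the window exceeds the mixing time, its surrogate loss is close to that of the average return. The existing proof expands both losses through their Bellman equations and then tracks a perturbed state distribution. We give a proof that needs neither step. It consists of **one elementary inequality, applied three times**, and a geometric series. The proof makes assumptions on the old policy only, and a two-state example attains its constant. The same inequality gives the companion bound for the discounted return in two lines, as well as short proofs of both policy improvement bounds for this objective.

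## 1 Introduction

On-policy methods such as TRPO (Schulman et al. (2015)) and PPO (Schulman et al. (2017)) improve a policy by optimizing a surrogate loss built from an advantage function. This function usually comes from the discounted return or the average return. Anonymous (n.d.), referred to below as [SW], proposes a third choice: the undiscounted sum of the next $k$ rewards, called the $k$-sliding-window return.

The main theorem of [SW], its Theorem 4, bounds the gap between the sliding-window loss and the average-return loss by

$$\mathcal O\left(\frac{\delta\,\xi}{1-\beta}\right).$$

Here $\delta$ is the size of the policy update, $\xi$ is the mixing precision reached within the window, and $\beta$ is the Dobrushin coefficient of the old policy. Each of the three measures a total variation distance. However, the existing proof handles each by a separate calculation, after a long expansion of the two losses. This raises the following question:

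*Can all three factors in the bound be obtained from the same inequality?*

We show that they can. Two expectations of a function differ by at most the total variation distance between the distributions times the span of the function. Comparing two rows of the transition kernel gives $\beta$. Comparing the law at the mixing time with the stationary law gives $\xi$. Comparing the two policies gives $\delta$.

The contributions of this note are as follows:

(1) We give a **short, self-contained proof** of Theorem 4 of [SW] under weaker assumptions (Theorem 1). It rests on Lemma 1 alone and is given in Appendices A and B.

(2) We derive the other three theorems of [SW] from the same lemma (Theorems 2 and 3).

(3) We show by an example that the constant in Theorem 1 is optimal.

## 2 Related Works

Finite reward sums have long been used to estimate average-return quantities, notably in sensitivity analysis (Cao & Wan (1998)). Baxter & Bartlett (2001) discuss the bias of truncated gradient estimates. Wei et al. (2020) show that a window much longer than the mixing time estimates the average-return action value, up to an additive constant, with small bias. The closest bound outside [SW] is due to Johari et al. (2025), who study a truncated policy gradient for treatment effects in finite, time-varying chains with two actions. Assuming contraction in total variation, they bound its bias by a term quadratic in the perturbation plus a linear term that decays geometrically with the window. Theorem 3(ii) below has the same shape.

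The tools we use are classical. Lemma 1 and the resulting span contraction belong to the theory of ergodicity coefficients (Dobrushin (1956); Puterman (1994), Section 6.6). Writing an expected advantage as a difference between two policies is standard (Schulman et al. (2015)), and [SW] does so in proving its Theorems 1 and 3. Our Theorem 3 uses the performance difference identities (Kakade & Langford (2002); Even-Dar et al. (2009); Zhang & Ross (2021)) and the perturbation bound of Seneta (1988). Each of these facts is proved below in the form needed.

We know of no proof of the main theorem other than that of [SW]. We retain its idea of summing a geometric tail. Our contribution is to bound that tail as a function of the state and the action, and to compare the policies only at the last step, which removes the surrounding calculations.

## 3 Preliminaries

We consider a Markov decision process with countable state and action sets $\mathcal S$ and $\mathcal A$, transition kernel $P(\cdot|s,a)$, and bounded reward $r$. For distributions $\mu,\nu$ and a bounded function $f$ on a countable set, write

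$$\mu(f)=\sum_x\mu(x)f(x),\qquad D_{\rm TV}(\mu,\nu)=\frac12\sum_x|\mu(x)-\nu(x)|,\qquad \operatorname{sp}(f)=\sup f-\inf f.$$

Let $R=\operatorname{sp}(r)$. The proofs in [SW] use $|R_{\max}|$ as a bound on $|r|$, and with that meaning $R\le 2|R_{\max}|$.

Throughout, $\pi$ is the old policy, $\pi'$ is the new policy, and $k\ge1$ is an integer. The $t$-step state kernel under $\pi$ is $P_t^\pi$, with $P^\pi=P^\pi_1$. It acts on functions by $P_t^\pi f(s)=\sum_{s'}P_t^\pi(s'|s)f(s')$. The update size and the Dobrushin coefficient are

$$\delta=\sup_s D_{\rm TV}\big(\pi'(\cdot|s),\pi(\cdot|s)\big),\qquad \beta=\sup_{s_1,s_2}D_{\rm TV}\big(P^\pi(\cdot|s_1),P^\pi(\cdot|s_2)\big)\le1.$$

### 3.1 Sliding-Window and Discounted Returns

Write $r_t=r(s_t,a_t)$ and let $\gamma\in(0,1)$. The action values are

$$Q_k^\pi(s,a)=\sum_{t=0}^{k-1}\mathbb E_\pi[r_t\,|\,s_0=s,a_0=a],\qquad Q_\gamma^\pi(s,a)=\sum_{t=0}^\infty\gamma^t\,\mathbb E_\pi[r_t\,|\,s_0=s,a_0=a].$$

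The corresponding visitation distributions from a state $s$ are

$$d_{k,s}=\frac1k\sum_{t=0}^{k-1}P_t^\pi(\cdot|s),\qquad d_{\gamma,s}=(1-\gamma)\sum_{t=0}^\infty\gamma^tP_t^\pi(\cdot|s).$$

### 3.2 Average Return

**Assumption 1** (Mixing of the old policy). *The kernel $P^\pi$ has a stationary distribution $d^\pi$, and $\beta<1$.*

This is weaker than Assumptions 1 and 2 of [SW], which require ergodicity and a Dobrushin coefficient in $(0,1)$ for every policy. The gain and the action value are

$$\rho^\pi=\mathbb E_{s\sim d^\pi,a\sim\pi}[r(s,a)],\qquad \bar Q^\pi(s,a)=\sum_{t=0}^\infty\big(\mathbb E_\pi[r_t\,|\,s_0=s,a_0=a]-\rho^\pi\big).$$

The proofs below show that this series converges absolutely and uniformly.

**Definition 1** (Mixing time). *For $\xi>0$, let*

$$T_{\rm mix}(\xi)=\min\Big\{t\ge0\ \Big|\ \sup_sD_{\rm TV}\big(P_t^\pi(\cdot|s),d^\pi\big)\le\xi\Big\}.$$

The definition in [SW] requires $t\ge1$ and a strict inequality. That can only increase $T_{\rm mix}$, so its hypothesis $k-1\ge T_{\rm mix}(\xi)$ implies ours.

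### 3.3 Surrogate Losses

For each return, the state value is $V(s)=\mathbb E_{a\sim\pi}[Q(s,a)]$ and the advantage is $A=Q-V$. For a bounded function $F$ on $\mathcal S\times\mathcal A$, define

$$\Delta F(s)=\mathbb E_{a\sim\pi'(\cdot|s)}[F(s,a)]-\mathbb E_{a\sim\pi(\cdot|s)}[F(s,a)].$$

The map $\Delta$ is linear and vanishes on functions that do not depend on $a$. As usual with importance ratios, $\pi'(\cdot|s)$ is taken to be supported within the support of $\pi(\cdot|s)$. Then

$$\mathbb E_{a\sim\pi}\left[\frac{\pi'(a|s)}{\pi(a|s)}A(s,a)\right]=\mathbb E_{a\sim\pi'}[Q(s,a)]-V(s)=\Delta Q(s).$$

The losses of [SW] average the left-hand side over states. Suppressing the two policies from the notation, they are

$$\mathcal L_k=d^\pi(\Delta Q_k^\pi),\qquad \bar{\mathcal L}=d^\pi(\Delta\bar Q^\pi),\qquad \mathcal L_k(s)=d_{k,s}(\Delta Q_k^\pi),\qquad \mathcal L_\gamma(s)=d_{\gamma,s}(\Delta Q_\gamma^\pi).$$

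## 4 Span Bounds for the $k$-Sliding-Window Return

This section states the results, all of which rest on the following classical inequality.

**Lemma 1** (Difference between two expectations). *For distributions $\mu,\nu$ and a bounded function $f$ on a countable set,*

$$|\mu(f)-\nu(f)|\le D_{\rm TV}(\mu,\nu)\operatorname{sp}(f).$$

Taking $\mu,\nu$ to be two rows of $P^\pi$ gives

$$\operatorname{sp}(P^\pi f)\le\beta\operatorname{sp}(f).\tag{1}$$

Taking them to be $\pi'(\cdot|s)$ and $\pi(\cdot|s)$ gives

$$|\Delta F(s)|\le\delta\operatorname{sp}(F).\tag{2}$$

Neither inequality requires Assumption 1.

### 4.1 Gap to the Loss of Average Return

We begin with the main theorem.

**Theorem 1** (Gap between $\bar{\mathcal L}$ and $\mathcal L_k$). *Under Assumption 1, if $k-1\ge T_{\rm mix}(\xi)$, then*

$$|\bar{\mathcal L}-\mathcal L_k|\le\frac{2R\,\delta\,\xi}{1-\beta}.$$

This is Theorem 4 of [SW] with an explicit constant. The argument in [SW] yields $4\sup|r-\rho^\pi|$ in place of $2R$, which is never smaller.

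The idea is that $\bar Q^\pi-Q_k^\pi$ is a constant plus the centered rewards beyond the window. The map $\Delta$ removes the constant, and the centered rewards sum to at most $R\xi/(1-\beta)$ in absolute value. Three parts of the original proof are therefore not needed: the Bellman expansions of the losses, the zero-mean identities for the value function and its remainder, and the estimate for the perturbed next-state distribution. A fourth, the contraction lemma for distributions (Lemma 8 of [SW]), is replaced by its one-line dual (1).

**Remark 1.** *The proof compares the policies one state at a time. Hence $\delta$ in Theorem 1 may be replaced by the average $\mathbb E_{s\sim d^\pi}[D_{\rm TV}(\pi'(\cdot|s),\pi(\cdot|s))]$.*

### 4.2 Gap to the Loss of Discounted Return

For the discounted return, it is enough to bound each loss separately.

**Theorem 2** (Gap between $\mathcal L_\gamma(s)$ and $\mathcal L_k(s)$). *Let $H=1/(1-\gamma)$. For every state $s$,*

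$$|\mathcal L_\gamma(s)-\mathcal L_k(s)|\le R\delta(H+k).$$

*If $\gamma^H>1/3$, the right-hand side is at most*

$$\begin{cases}6R\delta\,\dfrac{\gamma^k}{1-\gamma},&1\le k\le H,\\[3mm] 2R\delta\,k,&k>H.\end{cases}$$

Since $\delta\le1$, this implies Theorem 2 of [SW], whose two bounds are $\mathcal O(\gamma^k/(1-\gamma))$ and $\mathcal O(k(1-\gamma)(k-1)+k)$. It also supplies a factor $\delta$ and removes the term quadratic in $k$.

### 4.3 Gap to the Policy Improvement

It remains to compare the loss with the change in performance. We use two standard telescoping facts, with the convention $V_0^\pi=V_0^{\pi'}=0$.

**Lemma 2** (Effect of a policy change). *For every $n\ge0$ and every bounded $f$ on $\mathcal S$,*

$$V_n^{\pi'}-V_n^\pi=\sum_{i=0}^{n-1}P_i^{\pi'}\Delta Q_{n-i}^\pi,\qquad \big\|P_n^{\pi'}f-P_n^\pi f\big\|_\infty\le\delta\operatorname{sp}(f)\sum_{j=0}^{n-1}\beta^j.$$

The window in the first identity shrinks with $i$, so no remainder term arises.

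**Theorem 3** (Gap between loss and policy improvement). *Let $\alpha=\sup_{s,a}|A_k^\pi(s,a)|$.*

*(i) For every state $s$,*

$$\big|V_k^{\pi'}(s)-V_k^\pi(s)-k\mathcal L_k(s)\big|\le\frac{k(k-1)}2\,\delta\,(4\alpha\delta+R).$$

*(ii) Let Assumption 1 hold, and let $d^{\pi'}$ be a stationary distribution of $P^{\pi'}$. With $J_k(\pi)=d^\pi(V_k^\pi)$ and $J_k(\pi')=d^{\pi'}(V_k^{\pi'})$,*

$$\big|J_k(\pi')-J_k(\pi)-k\mathcal L_k\big|\le\frac{k\delta}{1-\beta}\big(4\alpha\delta+R\beta^{k-1}\big).$$

Since $R\le2|R_{\max}|$, parts (i) and (ii) imply Theorems 1 and 3 of [SW], respectively. In part (ii), the term linear in $\delta$ gains the factor $\beta^{k-1}$.

## 5 Example

We show that Theorem 1 can hold with equality. Let $\mathcal S=\mathcal A=\{0,1\}$, let the next state equal the action, and let $r(s,a)=s$. Fix $0<b<1$ and $0<\delta\le(1-b)/2$. The old policy chooses $a=s$ with probability $(1+b)/2$, and the new policy has $\pi'(1|s)=\pi(1|s)+\delta$.

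Then $R=1$, $\beta=b$, $d^\pi$ is uniform, and $P_t^\pi(1|s)=\frac12+b^t(s-\frac12)$. For $\xi=b^{k-1}/2$ we have $T_{\rm mix}(\xi)=k-1$. Moreover,

$$\bar Q^\pi(s,a)-Q_k^\pi(s,a)+\frac k2=\frac{b^{k-1}}{1-b}\Big(a-\frac12\Big).$$

Applying $\Delta$ gives

$$\bar{\mathcal L}-\mathcal L_k=\frac{\delta\,b^{k-1}}{1-b}=\frac{2R\,\delta\,\xi}{1-\beta}.$$

Thus, under Assumption 1, the constant $2$ is optimal for every $k\ge1$ and every $\beta\in(0,1)$.

## 6 Conclusion

The comparison between the sliding-window loss and the average-return loss follows from one inequality between expectations, applied to two transition rows, to the mixed and stationary laws, and to the two policies. The resulting bound is sharp and requires mixing of the old policy only. The same inequality, together with standard telescoping, recovers the other three theorems of [SW].

## References

Anonymous (n.d.). [SW] A unified objective for on-policy reinforcement learning in stationary and non-stationary environments. Manuscript.

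J. Baxter and P. L. Bartlett (2001). Infinite-horizon policy-gradient estimation. *Journal of Artificial Intelligence Research*, 15. arXiv:1106.0665.

X.-R. Cao and Y.-W. Wan (1998). Algorithms for sensitivity analysis of Markov systems through potentials and perturbation realization. *IEEE Transactions on Control Systems Technology*, 6(4).

R. L. Dobrushin (1956). Central limit theorem for nonstationary Markov chains, I. *Theory of Probability and Its Applications*, 1(1).

E. Even-Dar, S. M. Kakade, and Y. Mansour (2009). Online Markov decision processes. *Mathematics of Operations Research*, 34(3).

R. Johari, T. Peng, and W. Xing (2025). Estimation of treatment effects under nonstationarity via the truncated policy gradient estimator. arXiv:2506.05308, version of October 2026.

S. Kakade and J. Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.

M. L. Puterman (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

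J. Schulman, S. Levine, P. Abbeel, M. Jordan, and P. Moritz (2015). Trust region policy optimization. *ICML*.

J. Schulman, F. Wolski, P. Dhariwal, A. Radford, and O. Klimov (2017). Proximal policy optimization algorithms. arXiv:1707.06347.

E. Seneta (1988). Perturbation of the stationary distribution measured by ergodicity coefficients. *Advances in Applied Probability*, 20(1).

C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo, H. Sharma, and R. Jain (2020). Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. *ICML*. arXiv:1910.07072.

Y. Zhang and K. W. Ross (2021). On-policy deep reinforcement learning for the average-reward criterion. *ICML*. arXiv:2106.07329.

## A Proof of Lemma 1

**Lemma 1** (restated). $|\mu(f)-\nu(f)|\le D_{\rm TV}(\mu,\nu)\operatorname{sp}(f)$.

*Proof.* Let $c=(\sup f+\inf f)/2$, so that $|f-c|\le\operatorname{sp}(f)/2$. Since $\mu$ and $\nu$ have the same total mass,

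$$|\mu(f)-\nu(f)|=\Big|\sum_x\big(\mu(x)-\nu(x)\big)\big(f(x)-c\big)\Big|\le D_{\rm TV}(\mu,\nu)\operatorname{sp}(f).\qquad\square$$

## B Proof of Theorem 1

**Theorem 1** (restated). *Under Assumption 1, if $k-1\ge T_{\rm mix}(\xi)$, then $|\bar{\mathcal L}-\mathcal L_k|\le 2R\delta\xi/(1-\beta)$.*

*Proof.* Let $m=T_{\rm mix}(\xi)$ and $u_t(s)=\mathbb E_\pi[r_t\,|\,s_0=s]$, so that $u_t=P_t^\pi u_0$. By (1), $\operatorname{sp}(u_j)\le R\beta^j$. By stationarity, $d^\pi(u_j)=\rho^\pi$. Lemma 1 therefore gives, for all $s$ and $j\ge0$,

$$|u_{m+j}(s)-\rho^\pi|=\big|P_m^\pi u_j(s)-d^\pi(u_j)\big|\le\xi R\beta^j.\tag{3}$$

Set $W=\bar Q^\pi-Q_k^\pi+k\rho^\pi$. The first $k$ terms of $\bar Q^\pi$ cancel, and conditioning the others on $s_1$ leaves

$$W(s,a)=\sum_{t=k-1}^\infty\mathbb E_{s'\sim P(\cdot|s,a)}\big[u_t(s')-\rho^\pi\big].\tag{4}$$

Since $k-1\ge m$, (3) shows that this series converges absolutely and uniformly, with $|W|\le\xi R/(1-\beta)$. As $\Delta$ vanishes on constants, (2) gives

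$$|\bar{\mathcal L}-\mathcal L_k|=|d^\pi(\Delta W)|\le\delta\operatorname{sp}(W)\le\frac{2R\,\delta\,\xi}{1-\beta}.\qquad\square$$

## C Proof of Theorem 2

**Theorem 2** (restated). *We have $|\mathcal L_\gamma(s)-\mathcal L_k(s)|\le R\delta(H+k)$. If $\gamma^H>1/3$, this is at most $6R\delta\gamma^kH$ for $k\le H$, and at most $2R\delta k$ for $k>H$.*

*Proof.* From the definitions, $\operatorname{sp}(Q_\gamma^\pi)\le RH$ and $\operatorname{sp}(Q_k^\pi)\le Rk$. By (2), $|\mathcal L_\gamma(s)|\le R\delta H$ and $|\mathcal L_k(s)|\le R\delta k$, which gives the first claim.

If $k\le H$, then $\gamma^k\ge\gamma^H>1/3$, so $H+k\le2H\le6\gamma^kH$. If $k>H$, then $H+k\le2k$. $\square$

## D Proof of Lemma 2

**Lemma 2** (restated). *We have $V_n^{\pi'}-V_n^\pi=\sum_{i<n}P_i^{\pi'}\Delta Q_{n-i}^\pi$ and $\|P_n^{\pi'}f-P_n^\pi f\|_\infty\le\delta\operatorname{sp}(f)\sum_{j<n}\beta^j$.*

*Proof.* Both claims are trivial for $n=0$. Let $n\ge1$ and $r^{\pi'}(s)=\mathbb E_{a\sim\pi'}[r(s,a)]$. Averaging $Q_n^{\pi'}$ and $Q_n^\pi$ over $a\sim\pi'$ gives

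$$V_n^{\pi'}=r^{\pi'}+P^{\pi'}V_{n-1}^{\pi'},\qquad V_n^\pi+\Delta Q_n^\pi=r^{\pi'}+P^{\pi'}V_{n-1}^\pi.$$

Hence $V_n^{\pi'}-V_n^\pi=\Delta Q_n^\pi+P^{\pi'}(V_{n-1}^{\pi'}-V_{n-1}^\pi)$, and the first claim follows by induction.

For the second claim, let $F(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}[P_{n-1}^\pi f(s')]$. Then

$$P_n^{\pi'}f-P_n^\pi f=P^{\pi'}\big(P_{n-1}^{\pi'}f-P_{n-1}^\pi f\big)+\Delta F.$$

Averaging does not increase the span, so (1) and (2) give $\|\Delta F\|_\infty\le\delta\beta^{n-1}\operatorname{sp}(f)$. Since $P^{\pi'}$ does not increase the supremum norm, induction gives the claim. $\square$

## E Proof of Theorem 3

**Theorem 3** (restated). *(i) $|V_k^{\pi'}(s)-V_k^\pi(s)-k\mathcal L_k(s)|\le\frac12k(k-1)\delta(4\alpha\delta+R)$. (ii) Under Assumption 1, with $d^{\pi'}$ stationary for $P^{\pi'}$, $|J_k(\pi')-J_k(\pi)-k\mathcal L_k|\le k\delta(4\alpha\delta+R\beta^{k-1})/(1-\beta)$.*

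*Proof.* Let $G=\Delta Q_k^\pi=\Delta A_k^\pi$. By (2), $|G|\le2\alpha\delta$, so $\operatorname{sp}(G)\le4\alpha\delta$.

(i) Since $k\mathcal L_k(s)=\sum_{i<k}P_i^\pi G(s)$, Lemma 2 gives

$$V_k^{\pi'}(s)-V_k^\pi(s)-k\mathcal L_k(s)=\sum_{i=0}^{k-1}\Big[(P_i^{\pi'}-P_i^\pi)G-P_i^{\pi'}\Delta(Q_k^\pi-Q_{k-i}^\pi)\Big](s).$$

By Lemma 2 and $\beta\le1$, the first term in the bracket has absolute value at most $4i\alpha\delta^2$. The function $Q_k^\pi-Q_{k-i}^\pi$ is a sum of $i$ expected rewards, so its span is at most $iR$. By (2), the second term has absolute value at most $i\delta R$. Summing over $i$ proves (i).

(ii) For bounded $f$, the number $d^\pi(f)=d^\pi(P_n^\pi f)$ lies between the infimum and the supremum of $P_n^\pi f$. Hence (1) gives

$$\|P_n^\pi f-d^\pi(f)\|_\infty\le\beta^n\operatorname{sp}(f).\tag{5}$$

Let $u_t$ and $W$ be as in Appendix B. Taking $f=u_0$ in (5) shows that the series for $\bar Q^\pi$ converges absolutely and uniformly. Thus (4) holds for every $k\ge1$, and

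$$\operatorname{sp}(W)\le\sum_{t=k-1}^\infty\operatorname{sp}(u_t)\le\frac{R\beta^{k-1}}{1-\beta}.\tag{6}$$

Taking $f=G$ in (5), and using the stationarity of $d^{\pi'}$ and Lemma 2, we obtain

$$|d^{\pi'}(G)-d^\pi(G)|=\lim_{n\to\infty}\big|d^{\pi'}(P_n^{\pi'}G-P_n^\pi G)\big|\le\frac{4\alpha\delta^2}{1-\beta}.\tag{7}$$

Let $\bar V^\pi(s)=\mathbb E_{a\sim\pi}[\bar Q^\pi(s,a)]$. Splitting off the first term of $\bar Q^\pi$ gives

$$\Delta\bar Q^\pi=r^{\pi'}-\rho^\pi+P^{\pi'}\bar V^\pi-\bar V^\pi.$$

Hence $d^{\pi'}(\Delta\bar Q^\pi)=\rho^{\pi'}-\rho^\pi$, where $\rho^{\pi'}=d^{\pi'}(r^{\pi'})$. Stationarity also gives $J_k(\pi)=k\rho^\pi$ and $J_k(\pi')=k\rho^{\pi'}$. Since $\Delta\bar Q^\pi=G+\Delta W$ and $\mathcal L_k=d^\pi(G)$,

$$J_k(\pi')-J_k(\pi)-k\mathcal L_k=k\big(d^{\pi'}(G)-d^\pi(G)\big)+k\,d^{\pi'}(\Delta W).$$

Bounding the first term by (7), and the second by (2) and (6), proves (ii). $\square$
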